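# Flattest Bias-Free Networks Compute XOR Exactly: A Short Proof That They Generalize

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen, Li and Ma proved that every flattest two-layer ReLU network without bias that interpolates $n=\Omega(d\log(d/\delta))$ samples of XOR on the hypercube has test loss $\tilde O(d/n)$. We give an elementary proof of about one page with a stronger conclusion: if $n\ge 45d+16\ln(1/\delta)$, the test loss is zero. Completing a square shows that each neuron of a flattest network is silent on one of the two classes. A union bound shows that such a neuron ignores all the irrelevant coordinates. This proof uses the sharpness formula of the original paper. A separate argument shows that the rate $\tilde O(d/n)$ survives other treatments of the kink of ReLU, and extends to subgaussian data.

## 1 Introduction

Flat minimizers of the training loss have long been expected to generalize (Hochreiter and Schmidhuber, 1997). Wen, Li and Ma (2023) showed that whether they do depends on the architecture. Their negative results are explicit constructions. Their main generalization theorem (Theorem 3.1 there) concerns two-layer ReLU networks without bias, trained on XOR. It says that for $n=\Omega(d\log(d/\delta))$, with probability at least $1-\delta$, every interpolating network of least sharpness has test loss $\tilde O(d/n)$.

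Its proof has several stages. Two uniform concentration estimates, one by VC dimension and one by covering, compare sharpness with a weight norm. The norm bounds a Rademacher complexity. The fast-rate theorem of Srebro, Sridharan and Tewari (2010) is then applied to a truncated loss. Wu and Su (2023) had earlier taken a similar route for inputs on the sphere. The recent work of Vardhan, Taheri and Mazumdar (2026) on Gaussian multi-index models also passes through a bound on the weights. This leads to our first question.

**Question 1.** *Can generalization be read off from the sharpness itself, without bounding the complexity of a class of networks?*

It can. The starting point is a Cauchy–Schwarz lower bound on sharpness that Wen, Li and Ma (2023, Section 4.1) use to certify their constructions *with* bias. We observe that for XOR the bound is also attained *without* bias. Every flattest network therefore satisfies its equality conditions, and on a random sample these conditions determine the function.

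Equality cases also appear in the same authors' analysis of BatchNorm, on a specially structured training set. Exact recovery is known for flat minima with quadratic activations (Ding et al., 2022) and for norm-regularized ReLU networks with planted neurons (Wang et al., 2022).

The sharpness formula of Wen, Li and Ma takes $\mathrm{relu}'(0)=0$, and our short proof relies on that choice. So we also ask the following.

**Question 2.** *Is there an elementary proof that does not depend on how the kink is treated?*

The answer is again yes. Table 1 lists the results.

| Result | Sharpness at a kink | Samples | Test loss |
|---|---|---|---|
| Wen, Li and Ma | $\mathrm{relu}'(0)=0$ | $\Omega(d\log(d/\delta))$ | $\tilde O(d/n)$ |
| Theorem 3.1 | $\mathrm{relu}'(0)=0$ | $45d+16\ln(1/\delta)$ | $0$ |
| Corollary 4.1 | any $\mathrm{relu}'(0)\in[0,1]$, or undefined | $\Omega(d\log(d/\delta))$ | $\tilde O(d/n)$ |

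**Table 1: Guarantees for flattest interpolating networks on XOR.**

- **Scenario I** (Section 3) is the simplified proof. It is complete on its own.
- **Scenario II** (Section 4, proved in the appendix) is an independent supplement. It covers other conventions, approximate minimizers and subgaussian inputs.

## 2 Setup

**Architecture.** A network of width $m$ has parameters $\theta=(a_j,w_j)_{j\le m}$, with $a_j\in\mathbb R$ and $w_j\in\mathbb R^d$, and computes
$$f_\theta(x)=\sum_{j=1}^m a_j\,\mathrm{relu}(w_j^\top x).$$
Neuron $j$ is *active* at $x$ if $w_j^\top x>0$. We write $x[k]$ for the $k$-th coordinate of $x$.

**Data Distribution.** Under $\mathcal P_{\rm xor}$, the input $x$ is uniform on $\{-1,1\}^d$, where $d\ge2$, and $y=x[1]x[2]$. The training set consists of $n$ independent draws $(x_i,y_i)$.

**Loss.** The training loss is $L(\theta)=\frac1n\sum_i(f_\theta(x_i)-y_i)^2$, and $\theta$ *interpolates* if $L(\theta)=0$. The test loss is $\mathbb E(f_\theta(x)-y)^2$.

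**Sharpness.** At an interpolating $\theta$ the residuals vanish. Away from kinks, the trace of the Hessian of $L$ is therefore $\frac2n\sum_i\|\nabla_\theta f_\theta(x_i)\|^2$, which equals
$$S(\theta)=\frac2n\sum_{i=1}^n\ \sum_{j:\,w_j^\top x_i>0}\Big[(w_j^\top x_i)^2+a_j^2\|x_i\|^2\Big].\tag{1}$$
The proof of Wen, Li and Ma (2023, Appendix A.2) uses (1) as the sharpness of every interpolating $\theta$, and we do the same. A network is *flattest* if it minimizes $S$ among the interpolating networks of its width.

## 3 Scenario I: All Flattest Models Are Exactly Correct

**Theorem 3.1.** *Let $\delta\in(0,1)$ and $n\ge45d+16\ln(1/\delta)$. With probability at least $1-\delta$ over a training set from $\mathcal P_{\rm xor}$, the following holds for every width $m\ge4$. Flattest networks exist, and every flattest network $\theta$ satisfies*
$$f_\theta(x)=x[1]x[2]\qquad\text{for all }x\in\{-1,1\}^d.$$

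The hypothesis holds whenever $n\ge65\,d\ln(d/\delta)$, so this contains the theorem of Wen, Li and Ma. Smaller widths cannot interpolate, as we check after the proof.

### 3.1 Flattest neurons are silent on one class

**Lemma 3.1.** *For $m\ge4$, flattest networks exist, and each of them satisfies*
$$w_j^\top x_i=\sqrt d\,y_ia_j\qquad\text{whenever neuron $j$ is active at }x_i.\tag{2}$$

*Proof.* Let $\theta$ interpolate. Then $\|x_i\|^2=d$ and $\sum_{j\text{ active}}y_ia_jw_j^\top x_i=y_if_\theta(x_i)=1$. Completing the square in (1) gives
$$S(\theta)=4\sqrt d+\frac2n\sum_{i=1}^n\ \sum_{j:\,w_j^\top x_i>0}\big(w_j^\top x_i-\sqrt d\,y_ia_j\big)^2.\tag{3}$$
It suffices to find one interpolating network for which all the squares vanish. Take one neuron for each $c\in\{-1,1\}^2$, with
$$w_c=\tfrac12d^{1/4}(c_1,c_2,0,\dots,0),\qquad a_c=c_1c_2\,d^{-1/4},$$
and set any remaining neurons to zero. At a point $x$ of the cube, only the neuron $c=(x[1],x[2])$ is active. It has $w_c^\top x=d^{1/4}=\sqrt d\,ya_c$, and it outputs $y$. ∎

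### 3.2 Neurons silent on one class ignore the irrelevant coordinates

Inputs with label $s\in\{-1,1\}$ lie in the hyperplane $V_s=\{x\in\mathbb R^d:x[2]=s\,x[1]\}$. We need the training inputs of each class to span their hyperplane positively.

**Condition 1 (Positive Spanning).** For each $s\in\{-1,1\}$ and each nonzero $v\in V_s$, some training point has $y_i=s$ and $v^\top x_i>0$.

The next lemma is a discrete relative of Wendel's theorem (1962). Its proof is a sample compression argument in the manner of Littlestone and Warmuth (1986).

**Lemma 3.2.** *Condition 1 fails with probability at most $16^de^{-n/16}$.*

*Proof.* Fix $s$. Put $z_i=x_i$ if $y_i=s$, and $z_i=0$ otherwise. The $z_i$ are independent vectors in the $(d-1)$-dimensional space $V_s$.

First fix a nonzero $v\in V_s$. Given $y_i=s$, we have
$$v^\top x_i=2v[1]x_i[1]+\sum_{k\ge3}v[k]x_i[k],$$
a nonzero linear form in independent uniform signs. It is symmetric. It vanishes with probability at most $1/2$, as one sees by flipping a sign whose coefficient is nonzero. Hence
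$$\Pr(v^\top z_i>0)\ge\tfrac12\cdot\tfrac14=\tfrac18.\tag{4}$$

For each $I\subseteq\{1,\dots,n\}$ with $|I|\le d-2$, choose a unit vector $v_I\in V_s$ orthogonal to $(z_i)_{i\in I}$, by a rule that looks only at those points. If Condition 1 fails for $s$, then the cone
$$K=\{v\in V_s:\ v^\top z_i\le0\text{ for all }i\}$$
is nonzero. In that case it contains one of the vectors $\pm v_I$:

- If the $z_i$ do not span $V_s$, let $I$ index a basis of their span.
- If they span $V_s$, then $K$ is a polyhedral cone containing no line, so it has an extreme ray. Let $I$ index $d-2$ linearly independent constraints that are tight on this ray.

The points outside $I$ are independent of $v_I$. By (4), each of $\pm v_I$ lies in $K$ with probability at most $(7/8)^{n-|I|}$. Summing over $s$, the sign and $I$, the failure probability is at most
$$4\sum_{k\le d-2}\binom nk\Big(\frac78\Big)^{n-k}\le16^d\sum_{k=0}^n\binom nk\Big(\frac1{16}\Big)^k\Big(\frac78\Big)^{n-k}=16^d\Big(\frac{15}{16}\Big)^n\le16^de^{-n/16}.\qquad∎$$

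*Proof of Theorem 3.1.* Since $16\ln16<45$, Condition 1 holds with probability at least $1-\delta$. Assume it, and let $\theta$ be flattest.

Given a neuron $j$, choose $s\in\{-1,1\}$ with $sa_j\le0$. By (2), the neuron is active at no training point of label $s$. Condition 1 then forces the orthogonal projection of $w_j$ onto $V_s$ to vanish. Thus $w_j[k]=0$ for all $k\ge3$, and $f_\theta$ depends only on $(x[1],x[2])$.

Every pattern $c\in\{-1,1\}^2$ of these two coordinates occurs in the training set, by Condition 1 with $s=c_1c_2$ and $v=(c_1,c_2,0,\dots,0)$. Since $\theta$ interpolates, $f_\theta(x)=x[1]x[2]$ on the whole cube. ∎

**Smaller widths.** Under Condition 1, no network of width at most $3$ interpolates. For some $s$, at most one of its neurons has $sa_j>0$. To fit the points of label $s$, such a neuron must exist and be active at all of them. The projection of $-w_j$ onto $V_s$ then violates Condition 1.

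**Linearly many samples are necessary.** If $n\le d-3$, some nonzero $v$ supported on coordinates $3,\dots,d$ is orthogonal to all training inputs. Add $tv$ to one of the four vectors $w_c$ above. The network remains flattest, and its test loss tends to infinity with $t$.

## 4 Scenario II: Nearly Flattest Models Generalize Under Other Conventions

Let $\chi_\tau(t)$ equal $1$ for $t>0$, $\tau$ for $t=0$, and $0$ for $t<0$. The convention $\mathrm{relu}'(0)^2=\tau\in[0,1]$ gives the sharpness
$$S_\tau(\theta)=\frac2n\sum_{i,j}\Big[\mathrm{relu}(w_j^\top x_i)^2+a_j^2\|x_i\|^2\chi_\tau(w_j^\top x_i)\Big].$$
Thus $S_0=S$. At any interpolating point where the Hessian exists, its trace is $S_{1/2}$ (Appendix A.3). Write $\pi(\theta)=\sum_j|a_j|\|w_j\|$ for the path norm. We consider the class of distributions from the appendix of Wen, Li and Ma.

**Condition 2.** The input $x$ is symmetric, $\mathbb E\,xx^\top=I_d$, and $\mathbb E\,e^{u^\top x}\le e^{\sigma^2\|u\|^2/2}$ for all $u$. The label is $y=f_{\theta^\circ}(x)$ for a network with $\pi(\theta^\circ)\le B$.

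We take $\theta^\circ$ to be *balanced*, meaning that $\|w_j\|=\sqrt d\,|a_j|$ for each of its neurons. Rescaling neurons, and zeroing those with $a_jw_j=0$, achieves this without changing the function or the path norm.

**Theorem 4.1.** *Assume Condition 2. Let $\tau=1/2$, or let $\tau\in[0,1]$ be arbitrary if $\|x\|^2=d$ almost surely. There is a constant $C=C(\sigma)$ such that, for $n\ge Cd\ln(2d/\delta)$, the following holds with probability at least $1-\delta$. We have $S_\tau(\theta^\circ)\le CB\sqrt d$, and every interpolating $\theta$ of any width satisfies*
$$\mathbb E(f_\theta(x)-y)^2\le C\Big(B+\frac{S_\tau(\theta)}{\sqrt d}\Big)^2\varepsilon,\qquad\varepsilon=\frac{d\ln^4n+\ln n\,\ln(1/\delta)}n.$$

So every interpolating network that is at most a constant factor sharper than $\theta^\circ$ has test loss $\tilde O(B^2d/n)$. This gives the subgaussian extension of Wen, Li and Ma (their Theorem A.1), with the trace read as $S_{1/2}$. Appendix A contains the proof.

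**Corollary 4.1.** *For $\mathcal P_{\rm xor}$, $m\ge4$ and $n\ge Cd\ln(2d/\delta)$, with probability at least $1-\delta$, every minimizer of sharpness has test loss $\tilde O(d/n)$. This holds if one minimizes any given $S_\tau$ over all interpolating networks. It also holds if one minimizes $\mathrm{Tr}\,\nabla^2L$ over those at which the Hessian exists.*

*Proof.* On the cube,
$$x[1]x[2]=\tfrac12\big|2x[1]+x[2]\big|-\tfrac12\big|2x[1]-x[2]\big|.$$
The right side is a four-neuron network with path norm $2\sqrt5$ and no zero preactivation on the cube. Split a neuron into copies to reach width $m$, and balance the result. This $\theta^\circ$ is feasible in each of the minimization problems, so Theorem 4.1 applies with $\sigma=1$ and $B=2\sqrt5$. ∎

## 5 Discussion and Conclusion

For XOR, generalization of the flattest networks follows from identity (3) and positive spanning. The same two facts show why a bias changes the outcome. A bias appends a constant coordinate to the input, so (3) still holds with $d+1$ in place of $d$. But all inputs now lie in an open halfspace, and positive spanning is lost.

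Concretely, let $r=(d+1)^{1/4}$. Give each distinct training point a neuron with preactivation $r(x_i^\top x-d+1)$ and outer weight $y_i/r$. All the squares vanish, yet the output is zero on the rest of the cube. This is the memorizing network of Wen, Li and Ma.

**Limitations and future work.** We prove zero test loss only for exact minimizers of (1). For the other conventions we obtain the original rate.

We also make no claim for $\tau=0$ under Condition 2 alone. Both our appendix and the original argument use a lower bound of order $d$ on the average of $\|x\|^2\chi_\tau(u^\top x)$, and this can fail in that case. For example, let $x$ be $\pm\sqrt2e_1$ with probability $1/2$, and $\sqrt2(0,\pm1,\dots,\pm1)$ otherwise, with uniform signs. Then $\|x\|^2\chi_0(x[1])\le2$. The issue does not arise for $\mathcal P_{\rm xor}$.

## A Omitted Proofs

This appendix is used only in Section 4. The reduction to the path norm follows Wu and Su (2023) and Wen, Li and Ma (2023). The fast rate is then proved directly.

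Write $P$ for expectation or probability over $x$, and $P_n$ for the empirical average. Constants $c,C>0$ depend only on $\sigma$, and $n\ge Cd\ln(2d/\delta)$ with $C$ large. We use six events, each failing with probability at most $\delta$. Replacing $\delta$ by $\delta/6$ changes only the constants.

### A.1 Technical Lemmas

We use three standard facts.

**(F1)** Let $\mathcal Z$ be a finite family of functions. With probability at least $1-\delta$, every $Z\in\mathcal Z$ satisfies
$$P_nZ\le\ln Pe^Z+\ln(|\mathcal Z|/\delta)/n.$$
This is Markov's inequality for $e^{nP_nZ}$ together with a union bound.

**(F2)** Let $Q$ be a fixed convex combination of functions $(u^\top x)^2$ with $\|u\|=1$, such as $\|x\|^2/d$. Then $PQ=1$ and $Pe^{Q/(4\sigma^2)}\le\sqrt2$. Indeed, for a standard Gaussian $G$,
$$Pe^{(u^\top x)^2/(4\sigma^2)}=\mathbb E_GPe^{Gu^\top x/(\sqrt2\sigma)}\le\mathbb E_Ge^{G^2/4}=\sqrt2,$$
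and convexity extends this to $Q$. Hence $PQ^2\le C$, and the Paley–Zygmund inequality gives $P(Q\ge1/2)\ge1/(4PQ^2)\ge c$. By (F1), $P_nQ\le C$ with probability at least $1-\delta$.

**(F3)** For a class of sets of VC dimension at most $D$,
$$\Pr\Big(\sup_A|P_n(A)-P(A)|>t\Big)\le8(n+1)^De^{-nt^2/32}.$$
This is the Vapnik–Chervonenkis inequality with Sauer's lemma (Devroye, Györfi and Lugosi, 1996, Chapters 12 and 13).

The next lemma uses Maurey's sampling argument (Pisier, 1981), as in the margin bound of Schapire et al. (1998), and sums the result over dyadic scales.

**Lemma A.1.** *Let $H$ be a finite set of functions with values in $[-1,1]$, and let $n\ge3$. With probability at least $1-\delta$, every $g$ in the convex hull of $H$ satisfies*
$$Pg^2\le96\,P_ng^2+C\,\frac{\ln^2n\,\ln(2|H|)+\ln(1/\delta)}n.$$

*Proof.* Let $T=\{2^{-l}:0\le l\le\lceil\log_2n\rceil\}$. For $t\in T$ put
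$$k_t=\lceil2t^{-2}\ln n\rceil,\qquad\eta_t=\frac{k_t\ln|H|+\ln(|T|/\delta)}n.$$
Every set $A$ has $\ln Pe^{-\mathbf 1_A}\le-P(A)/2$. So by (F1), with probability at least $1-\delta$, for every $t\in T$ and every average $q$ of $k_t$ elements of $H$,
$$P(|q|>2t)\le2P_n(|q|>2t)+2\eta_t.$$

Given $g$, draw these $k_t$ elements independently according to its convex weights. By Hoeffding's inequality, $|q(x)-g(x)|>t$ has probability at most $2/n$ at each fixed $x$. Averaging the last display over $q$ gives
$$P(|g|>3t)\le2P_n(|g|>t)+6/n+2\eta_t.$$

Multiply by $36t^2$ and sum over $T$. Pointwise, we have
$$g^2\le\frac9{n^2}+36\sum_{t\in T}t^2\mathbf 1[|g|>3t],\qquad\sum_{t\in T}t^2\mathbf 1[|g|>t]\le\frac43g^2.$$
The lemma follows, because $\sum_tt^2\le4/3$ and $\sum_tt^2k_t\le C\ln^2n$. ∎

### A.2 Proof of Theorem 4.1

**Step 1: the teacher is flat.** If $\pi(\theta^\circ)=0$, then $S_\tau(\theta^\circ)=0$. Otherwise, for the nonzero neurons of $\theta^\circ$, put $\beta_j=|a_j|\|w_j\|$ and $u_j=w_j/\|w_j\|$. Balancedness and (F2) give
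$$S_\tau(\theta^\circ)\le2\sqrt d\,P_n\sum_j\beta_j\Big[(u_j^\top x)^2+\frac{\|x\|^2}d\Big]\le CB\sqrt d.$$

**Step 2: sharpness bounds the path norm.** By (F2) and symmetry, for every unit vector $u$ the sets
$$\{u^\top x\ge1/\sqrt2\}\qquad\text{and}\qquad\{u^\top x\ge0,\ \|x\|^2\ge d/2\}$$
have probability at least $c$. Each family has VC dimension at most $d+1$. By (F3) and the assumption on $n$, all these sets have empirical measure at least $c/2$. After decreasing $c$, we get
$$P_n\,\mathrm{relu}(u^\top x)^2\ge c,\qquad P_n\|x\|^2\chi_\tau(u^\top x)\ge cd.$$
The second bound uses the second family when $\tau=1/2$, and the first family when $\|x\|^2=d$. Therefore every $\theta$ satisfies
$$S_\tau(\theta)\ge2c\sum_{j:\,w_j\ne0}\big(\|w_j\|^2+da_j^2\big)\ge4c\sqrt d\,\pi(\theta).$$

**Step 3: the path norm bounds the test loss.** If $\theta$ interpolates, then $f_\theta-f_{\theta^\circ}$ vanishes on the sample and is a network of path norm at most $B+CS_\tau(\theta)/\sqrt d$. By homogeneity, it suffices to prove $Pg^2\le C\varepsilon$ whenever
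$$g(x)=\sum_j\mu_js_j\,\mathrm{relu}(u_j^\top x)$$
vanishes on the sample. Here $\mu$ is a probability vector, $s_j=\pm1$ and $\|u_j\|=1$.

Let $N$ be a $(1/n)$-net of the unit sphere with $|N|\le(2n+1)^d$, and choose $v_j\in N$ within $1/n$ of $u_j$. Put
$$M=2\sigma\sqrt{\ln n},\qquad h_v(x)=\min\{\mathrm{relu}(v^\top x),M\},\qquad\bar g=\sum_j\mu_js_jh_{v_j}.$$
Since ReLU is $1$-Lipschitz, Jensen's inequality gives
$$(g-\bar g)^2\le\frac{2\|x\|^2}{n^2}+8\sigma^2\sum_j\mu_jZ_{v_j},\qquad Z_v=\frac{\mathrm{relu}(v^\top x-M)^2}{4\sigma^2}.$$

For $t\ge M$ we have $(t-M)^2\le t^2-M^2$, so (F2) gives $Pe^{Z_v}\le1+\sqrt2/n$. In particular $PZ_v\le\sqrt2/n$. Applying (F1) to $\{Z_v:v\in N\}$ and (F2) to $\|x\|^2/d$, we obtain
$$P(g-\bar g)^2+P_n(g-\bar g)^2\le C\,\frac{d\ln n+\ln(1/\delta)}n\le C\varepsilon,$$
simultaneously for all such $g$.

Since $g$ vanishes on the sample, $P_n\bar g^2\le C\varepsilon$. Lemma A.1, applied to $\bar g/M$ with $H=\{\pm h_v/M:v\in N\}$, gives
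$$P\bar g^2\le96\,P_n\bar g^2+CM^2\,\frac{d\ln^3n+\ln(1/\delta)}n\le C\varepsilon.$$
Finally, $Pg^2\le2P\bar g^2+2P(g-\bar g)^2\le C\varepsilon$. ∎

### A.3 The trace of the Hessian where it exists

Let $L(\theta)=0$, and suppose $L$ is twice differentiable at $\theta$. Its second derivative in a coordinate direction $e$ is
$$\lim_{t\to0}\frac{L(\theta+te)+L(\theta-te)}{t^2}.$$
For the coordinate $a_j$, this equals $2P_n\,\mathrm{relu}(w_j^\top x)^2$. For the coordinate $w_j[k]$, sample $i$ contributes $\frac1na_j^2x_i[k]^2$ times $2$, $1$ or $0$, according as $w_j^\top x_i$ is positive, zero or negative. Summing over all coordinates gives $\mathrm{Tr}\,\nabla^2L(\theta)=S_{1/2}(\theta)$. ∎
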